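# An Exact Bounded Real Lemma in Separated Form for Convex or Contracting Discrete-Time Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A necessary and sufficient bounded real lemma is proved for nonlinear discrete-time stochastic systems with state-independent disturbance coefficients. The dynamics may be convex monotone, convex with a decay condition, or mean-square contracting with a Lipschitz output. The criterion consists of one inequality for the unforced system and one for the zero-state response on a finite window. It applies at every level strictly above the $\ell^2$ gain and needs no reachability. State-feedback $H_\infty$ control is characterized for convex monotone plants whose output penalizes the control. Three examples examine the hypotheses and the convergence rates.

## 1 Introduction

$H_\infty$ control began in the frequency domain [1] and received its state-space form in [2]. Its nonlinear version rests on Willems' dissipativity theory [3]; see [4] for discrete time. For linear systems with multiplicative noise, exact bounded real lemmas were proved in [5], [6], and a finite-horizon version in Hilbert spaces appeared recently in [7]. Berman and Shaked [8] treated nonlinear discrete-time stochastic systems through a Hamilton–Jacobi inequality, and [9] gives a sufficient condition of this kind for time-varying systems. These inequalities couple the state and the disturbance inside one expectation.

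Lin, Zhang, Zhang and Chen [10] used convexity to uncouple them. Consider

$$
x_{k+1}=f(x_k,\omega_k)+g(\omega_k)v_k,\qquad z_k=\begin{bmatrix}m(x_k)\\ Mv_k\end{bmatrix},\tag{1}
$$

and let $\|\mathcal L\|$ be the $\ell^2$ gain from $v$ to $z$ at $x_0=0$. By [10, Proposition 3.2], $\|\mathcal L\|\le\gamma$ if a convex $V\ge0$ with $V(0)=0$ and a number $\beta>1$ satisfy

$$
\tfrac1\beta\,\mathbb EV(\beta f(x,\omega_0))+|m(x)|^2\le V(x)\quad\text{for all }x,\tag{2}
$$

$$
G_\beta(V):=\sup_{v\ne0}\frac{\frac{\beta}{\beta-1}\mathbb EV(g(\omega_0)v)+|Mv|^2}{|v|^2}\le\gamma^2 .\tag{3}
$$

Their main result, [10, Theorem 3.1], states a converse for internally stable systems with constant $g$, under three assumptions. Let $\bar V(x)$ be the output energy of the unforced motion from $x$. Assumption $(A_1)$ is convexity of $|m|^2$ and $|m(f(\cdot,w))|^2$. Assumption $(A_3)$ is $C_2(\beta)\bar V(x)\le\mathbb E\bar V(\beta f(x,\omega_0))\le C_1(\beta)\bar V(x)$, with $C_1,C_2$ continuous and positive and $C_1(1)<1$. Assumption $(A_2')$ requires a specified multiple of $\bar V$ to satisfy (3).

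Three obstacles stand between that statement and an exact lemma.

- $(A_2')$ is itself the disturbance inequality. It confines $\gamma$ above a threshold that can exceed $\|\mathcal L\|$ by any factor, and it cannot simply be deleted (Example 5.1).
- The gain only sees states reachable from the origin. Conditions $(A_1)$ and $(A_3)$ concern the unforced motion, and they do not provide a finite storage function at levels near $\|\mathcal L\|$ (Example 5.2).
- $(A_3)$ forces $|m|^2\ge(1-C_1(1))\bar V$. This excludes every observable linear system in which $m$ has fewer components than $x$.

We keep (2) and embed (3) in a sequence of quantities $G_{\beta,N}(V)$, computed from $N$ steps of the zero-state response, with $G_{\beta,1}=G_\beta$. The results are as follows.

1. A convex monotone system is internally stable with $\|\mathcal L\|<\gamma$ if and only if (2) and $G_{\beta,N}(V)<\gamma^2$ hold for some $N$, some $\beta$ and some convex $V$ with $0\le V\le c|x|^2$. Neither the inequality in $(A_2')$ nor $(A_3)$ is needed. The equivalence also holds under $(A_3)$ when the squared outputs are convex in the initial state and the disturbance. With an incremental form of (2), it holds for contracting systems, which need no convexity (Theorem 3.1).
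2. For convex monotone systems, any such solution of (2) bounds the gap between $\|\mathcal L\|$ and the $N$-step gain by an explicit term of the optimal order $N^{-2}$ (Theorem 3.2).
3. For convex monotone plants with penalized control, a convex storage function characterizes solvability of the strict $H_\infty$ problem, and memoryless feedback suffices (Theorem 4.1).

Our convexity hypotheses involve the forced motion and are stronger than $(A_1)$. Example 5.2 and Remark 3.1 show that $(A_1)$ is not enough.

Several ingredients come from earlier work. The available storage is due to [3], and the $\beta$-splitting to [10]. Convexity of the trajectories of convex monotone systems is from [11], [12]. Convex storage functions characterize the gain of switched linear systems in [13]. Our sufficiency proof adapts the "Russian roulette" device of Monte Carlo simulation [14]. For deterministic linear systems the order $N^{-2}$ is known [15], [16]; our nonlinear proof uses a quadratic partition of unity, as in IMS localization [17]. Section 4 uses the value iteration of dynamic games [18].

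Section 2 lists the hypotheses. The bounded real lemma is proved in Section 3 and the control theorem in Section 4. Section 5 contains the examples.

*Notation.* $|\cdot|$ is the Euclidean norm, $t^+=\max(t,0)$, and $\bar\sigma(Q)$ is the largest eigenvalue of a symmetric matrix $Q$. For $\beta>1$ we put $\beta'=\beta/(\beta-1)$ and $\eta=1/(\beta-1)$. The set $\mathbb V$ consists of the convex functions on $\mathbb R^n$ with $0\le V(x)\le c|x|^2$ for some $c$.

## 2 Preliminaries

The $\omega_k$ are independent and identically distributed in a Borel set $\Xi\subset\mathbb R^d$, and $\mathcal F_k=\sigma(\omega_0,\dots,\omega_{k-1})$. The maps $f,g,m$ are Borel, $f(0,\cdot)=0$, $m(0)=0$, and $g(\omega_0)$ is square integrable. Put $\sigma_g=\bar\sigma(\mathbb E[g^Tg])$. The space $\ell^2$ consists of the adapted sequences with $\|v\|^2=\sum_k\mathbb E|v_k|^2<\infty$.

**Lemma 2.1** ([19, Theorem 6.4]). *If $\xi$ is $\mathcal G$-measurable, $\zeta$ is independent of $\mathcal G$, and $\phi\ge0$ is measurable, then $\mathbb E[\phi(\xi,\zeta)\mid\mathcal G]=\mathbb E\phi(x,\zeta)|_{x=\xi}$ almost surely.*

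Thus an estimate for (1) started at time $0$ also applies from time $s$, conditionally on $\mathcal F_s$.

**Definition 2.1.** Let $J(x,v)=\sum_k\mathbb E|z_k|^2$ for $x_0=x$, and let $\bar V(x)=J(x,0)$. System (1) is *internally stable* if $\bar V(x)\le c|x|^2$ for some $c$ and all $x$. Its gain is given by $\|\mathcal L\|^2=\sup_{0\ne v\in\ell^2}J(0,v)/\|v\|^2$.

These are the definitions of [10]. The next fact is standard [8], [9], and follows by summing along a trajectory.

**Lemma 2.2.** *Let a Borel function with $0\le V(x)\le c|x|^2$ satisfy*

$$
\mathbb EV(f(x,\omega_0)+g(\omega_0)v)+|m(x)|^2+|Mv|^2\le V(x)+\gamma^2|v|^2\quad\text{for all }x,v.\tag{4}
$$

*Then $J(x,v)\le V(x)+\gamma^2\|v\|^2$. In particular, (1) is internally stable and $\|\mathcal L\|\le\gamma$.*

Similarly, if $V\ge0$ satisfies (2), then iteration gives

$$
\sum_{j\ge0}\beta^{-j}\mathbb E|m(y_j)|^2\le V(y_0),\qquad y_{j+1}=\beta f(y_j,\omega_j).\tag{5}
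$$

A convex cone $K\ni0$ defines a preorder: $x\preceq y$ if $y-x\in K$. Monotonicity and convexity of maps into $\mathbb R^n$ refer to this preorder. We use the following hypotheses.

- $(H_1)$ *Convex system.* For every $k$ and every noise path, $|m(x_k)|^2$ is convex in $(x_0,v_0,\dots,v_{k-1})$.
- $(H_2)$ *Convex monotone system.* For some $K$, every $f(\cdot,w)$, $w\in\Xi$, is convex and monotone, and so is the real function $|m|$.
- $(H_3)$ *Contracting system.* For some norm $|\cdot|_*$ and some $\rho_0\in(0,1)$, we have $\mathbb E|f(x,\omega_0)-f(y,\omega_0)|_*^2\le\rho_0|x-y|_*^2$ and $|m(x)-m(y)|\le|x-y|_*$ for all $x,y$.
- $(H_4)$ *Decay.* There are $\beta>1$, $\rho\in(0,1)$ and a convex $W$ with $|m(x)|^2\le W(x)\le c|x|^2$ and $\frac1\beta\mathbb EW(\beta f(x,\omega_0))\le\rho W(x)$ for all $x$.

With $K=\{0\}$, $(H_2)$ covers linear systems with random coefficients. With $K=\mathbb R^n_+$, it covers $f(x,w)=A(w)x^+$ and $m(x)=(Cx)^+$ for entrywise nonnegative $A(w)$ and $C$. No sign condition is placed on $g$.

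## 3 An exact version of the bounded real lemma

We first relate the hypotheses to one another.

**Lemma 3.1.** *Under $(H_2)$, $|m(x_k)|$ is convex in $(x_0,v_0,\dots,v_{k-1})$, so $(H_1)$ holds. Moreover, $(H_4)$ follows from each of:*

*(a) $(H_2)$ and internal stability;*

*(b) $(H_1)$, internal stability and the upper bound in $(A_3)$;*

*(c) $(H_3)$.*

*Proof.* Under $(H_2)$, induction shows that $x_k$ is convex in $(x_0,v_0,\dots,v_{k-1})$ and monotone in $x_0$. Composition with $|m|$ gives the first claim.

(a) Let $a_k(x)=(\mathbb E|m(x_k)|^2)^{1/2}$ for $x_0=x$ and $v=0$. This function is convex and monotone, vanishes at $0$, and satisfies $\mathbb Ea_k(f(x,\omega_0))^2=a_{k+1}(x)^2$. As $t\to\infty$, the quotient $a_k(tx)/t$ increases to a sublinear function $b_k(x)\ge a_k(x)$. Internal stability gives $\sum_kb_k(x)^2\le c|x|^2$.

Convexity of $f$ and $f(0,w)=0$ give $\pm tf(x,w)\preceq f(\pm tx,w)$ for $t\ge1$. By monotone convergence,

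$$
\mathbb E\,b_k(\pm f(x,\omega_0))^2\le b_{k+1}(\pm x)^2 .
$$

Put $T_k(x)=\sum_{j\ge k}[b_j(x)^2+b_j(-x)^2]$. Each $T_k$ is the square of a seminorm, $T_k\downarrow0$ pointwise, and $\mathbb ET_k(f(x,\omega_0))\le T_{k+1}(x)$. Dini's theorem on the unit sphere of $\mathbb R^n/\{T_0=0\}$ gives $l\ge1$ with $T_l\le T_0/2$. Set $r=2^{1/l}$ and $W=\sum_{k<l}r^kT_k$. Then $W\in\mathbb V$, $W\ge|m|^2$, and

$$
r\,\mathbb EW(f(x,\omega_0))\le W(x)-T_0(x)+2T_l(x)\le W(x).
$$

Since $W$ is homogeneous of degree two, $(H_4)$ holds with any $\beta\in(1,r)$ and $\rho=\beta/r$.

(b) Take $W=\bar V$, choose $\beta>1$ with $C_1(\beta)<\beta$, and put $\rho=C_1(\beta)/\beta$.

(c) Take $W=|\cdot|_*^2$, $\beta\in(1,1/\rho_0)$ and $\rho=\beta\rho_0$. ∎

The next lemma produces a storage function on the whole state space.

**Lemma 3.2.** *Assume $(H_1)$ or $(H_3)$. If (1) is internally stable and $\|\mathcal L\|<\gamma$, then*

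$$
V_\gamma(x)=\sup_{v\in\ell^2}\{J(x,v)-\gamma^2\|v\|^2\}
$$

*is lower semicontinuous, satisfies $0\le V_\gamma(x)\le c|x|^2$ for some $c$, and solves (4). Under $(H_1)$ it is convex.*

*Proof.* Choose $\theta\in(0,1)$ with $\|\mathcal L\|^2\le(1-\theta)\gamma^2$. Under $(H_1)$, $J$ is jointly convex, so

$$
J(x,v)\le\theta J(x/\theta,0)+(1-\theta)J\big(0,\tfrac{v}{1-\theta}\big)\le\theta\bar V(x/\theta)+\gamma^2\|v\|^2 .
$$

Under $(H_3)$, two solutions with the same disturbance satisfy $\mathbb E|x_k-y_k|_*^2\le\rho_0^k|x_0-y_0|_*^2$. Hence $J(\cdot,v)^{1/2}$ has a Lipschitz constant $c_1$ independent of $v$, and

$$
J(x,v)\le c_1^2|x|^2/\theta+J(0,v)/(1-\theta).
$$

In both cases the upper bound on $V_\gamma$ follows, and $v=0$ gives the lower bound. The functions $J(\cdot,v)-\gamma^2\|v\|^2$ are finite and continuous, and they are convex under $(H_1)$.

It remains to prove (4). Apply the Lindelöf property to the strict hypographs of these functions. It gives a sequence $v^1=0,v^2,\dots$ whose functions $\phi_1,\phi_2,\dots$ have supremum $V_\gamma$. Fix $x$, a vector $v$, and $j$. Apply $v$ at time $0$, select the first $i\le j$ maximizing $\phi_i(x_1)$, and then apply $v^i$ as a function of the shifted noise. This disturbance lies in $\ell^2$, so

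$$
|m(x)|^2+|Mv|^2-\gamma^2|v|^2+\mathbb E\max_{i\le j}\phi_i(x_1)\le V_\gamma(x).
$$

Since $\phi_1\ge0$, monotone convergence gives (4). ∎

Inequality (4) still couples $x$ and $v$. We now define the separated test.

**Definition 3.1.** Let $V\in\mathbb V$ and $N\ge1$. Matrices $R_0,\dots,R_{N-1}\ge0$ are *window weights* for $V$ if every zero-state response of (1) satisfies

$$
\sum_{k<N}\mathbb E|m(x_k)|^2+\mathbb EV(x_N)\le\sum_{k<N}\mathbb E\,v_k^TR_kv_k .\tag{6}
$$

Write $R=\sum_kR_k$ and define, with the infimum over all window weights,

$$
G_{\beta,N}(V)=\inf\ \bar\sigma\Big(\frac{N+\eta}{N^2}R+M^TM\Big).
$$

For $N=1$, (6) reads $\mathbb EV(gv)\le v^TR_0v$, and $1+\eta=\beta'$. The choice $R_0=(G_\beta(V)I-M^TM)/\beta'$ is then optimal, so $G_{\beta,1}(V)=G_\beta(V)$.

Put $\Lambda=N+\eta$ and $p_a=\beta^{-(a-N)^+}$, so that $\sum_{a\ge1}p_a=\Lambda$. For an integer $s$, let $x^{(s)}$ be the zero-state response to the disturbance $v_t\mathbf 1_{t\ge s}$, $t\ge0$. Then

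$$
\sum_{s>-N}\Big[\sum_{0\le k<s+N}\mathbb E|m(x^{(s)}_k)|^2+\mathbb EV(x^{(s)}_{s+N})\Big]\le\sum_{t\ge0}\mathbb E\,v_t^TRv_t .\tag{7}
$$

To see this, apply (6) from time $s$; if $s<0$, apply it to a disturbance whose first $|s|$ entries vanish. In the sum over $s$, each $v_t$ meets each $R_k$ exactly once.

**Proposition 3.1.** *Assume $(H_1)$, and let $V\in\mathbb V$ and $\beta>1$ satisfy (2). Then (1) is internally stable and $\|\mathcal L\|^2\le G_{\beta,N}(V)$ for every $N$.*

*Proof.* Since $V(y)\le V(\beta y)/\beta$, (2) gives $\mathbb EV(f(x,\omega_0))+|m(x)|^2\le V(x)$. Hence $\bar V\le V$. For the gain, fix window weights and $v\in\ell^2$, and put $\tilde v=\Lambda v/N$.

*Step 1: a randomly restarted copy.* On an auxiliary probability space, take a Markov chain $(A_t)$ on $\{1,\dots,N+1\}$. From $a<N$ it moves to $a+1$. From $N$ or $N+1$ it moves to $N+1$ with probability $1/\beta$, and to $1$ otherwise. Start it in its stationary law, which has mass $1/\Lambda$ at each of $1,\dots,N$ and mass $\eta/\Lambda$ at $N+1$.

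Let $\hat{\mathbb E}$ denote expectation over the chain, with the noise path fixed. Let $\hat{\mathbb E}_t$ be the conditional expectation given $A_0,\dots,A_t$. Define

$$
\kappa_t=\begin{cases}0,&A_{t+1}=1,\\ \beta,&A_{t+1}=N+1,\\ 1,&\text{otherwise},\end{cases}\qquad U_t=\tilde v_t\mathbf 1_{A_{t+1}\le N},
$$

$$
Y_0=0,\qquad Y_{t+1}=\kappa_tf(Y_t,\omega_t)+g(\omega_t)U_t .
$$

By construction, $\hat{\mathbb E}_t\kappa_t=1$ and $\hat{\mathbb E}U_t=v_t$.

*Step 2: comparison.* Fix $k$. Let $\psi_t(y;u_t,\dots,u_{k-1})$ be the value of $|m(x_k)|^2$ when $x_t=y$ and the later disturbances are $u_t,\dots,u_{k-1}$. It is convex by $(H_1)$. Put

$$
S_t=\psi_t(Y_t;\hat{\mathbb E}_tU_t,\dots,\hat{\mathbb E}_tU_{k-1}).
$$

We have $f(Y_t,\omega_t)+g(\omega_t)\hat{\mathbb E}_tU_t=\hat{\mathbb E}_tY_{t+1}$. For $t<k$, Jensen's inequality therefore gives

$$
S_t=\psi_{t+1}(\hat{\mathbb E}_tY_{t+1};\hat{\mathbb E}_tU_{t+1},\dots,\hat{\mathbb E}_tU_{k-1})\le\hat{\mathbb E}_tS_{t+1}.
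$$

One more use of Jensen's inequality shows that the zero-state response to $v$ satisfies

$$
|m(x_k)|^2\le\hat{\mathbb E}S_0\le\hat{\mathbb E}S_k=\hat{\mathbb E}|m(Y_k)|^2 .\tag{8}
$$

*Step 3: the last restart.* For $s>-N$, let $y^s$ be the zero-state response to $\tilde v_t\mathbf 1_{t\ge s}$ up to time $s+N$. Continue it by $y^s_{t+1}=\beta f(y^s_t,\omega_t)$.

Let $\tau$ be the last $t\in[0,k)$ with $A_{t+1}=1$, and put $\tau=-A_0$ if there is none. If $\tau\le-N$, then $Y_k=0$. For $-N<s<k$, the event $\{\tau=s\}$ has probability $p_{k-s}/\Lambda$, and on it $Y_k=y^s_k$. Thus (8) yields

$$
\sum_k\mathbb E|m(x_k)|^2\le\frac1\Lambda\sum_{s>-N}\ \sum_{k>s^+}p_{k-s}\,\mathbb E|m(y^s_k)|^2 .
$$

By (5), the terms with $k\ge s+N$ add up to at most $\mathbb EV(y^s_{s+N})$. Applying (7) to $\tilde v$, we obtain

$$
\sum_k\mathbb E|m(x_k)|^2\le\frac{\Lambda}{N^2}\sum_t\mathbb E\,v_t^TRv_t .\tag{9}
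$$

Add $\sum_t\mathbb E|Mv_t|^2$ and take the infimum over the weights. ∎

The same test is valid without convexity of the system if (2) is imposed on increments.

**Proposition 3.2.** *Let $V\in\mathbb V$ and $\beta>1$ satisfy*

$$
\beta\,\mathbb EV\big(f(x,\omega_0)-f(y,\omega_0)\big)+|m(x)-m(y)|^2\le V(x-y)\quad\text{for all }x,y.\tag{10}
$$

*Then (1) is internally stable and $\|\mathcal L\|^2\le G_{\beta,N}(V)$ for every $N$.*

*Proof.* The case $y=0$ gives $\bar V\le V$. Put $d^s_k=m(x^{(s)}_k)-m(x^{(s+N)}_k)$. Here $x^{(s)}$ is the full zero-state response $x$ for $s\le0$, and $x_k^{(s)}=0$ for $s\ge k$. Telescoping gives $Nm(x_k)=\sum_{-N<s<k}d^s_k$, so

$$
N^2|m(x_k)|^2\le\Lambda\sum_{-N<s<k}|d^s_k|^2/p_{k-s}.
$$

For $k\le s+N$ we have $x_k^{(s+N)}=0$. From time $s+N$ on, the two solutions receive the same disturbance. Hence (10) gives

$$
\sum_{j\ge0}\beta^j\,\mathbb E|d^s_{s+N+j}|^2\le\mathbb EV(x^{(s)}_{s+N}).
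$$

Summing over $k$ and using (7), we obtain (9) again. ∎

We now show that the test loses nothing as $N$ grows.

**Lemma 3.3.** *Assume $(H_4)$, and put $V=W/(1-\rho)$ and $b=\beta'c\,\sigma_g/(1-\rho)^2$. Then $V$ satisfies (2), the gain is finite, and*

$$
G_{\beta,N}(V)\le\Big(1+\frac\eta N\Big)\Big(\|\mathcal L\|^2+\frac bN\Big).\tag{11}
$$

*Under $(H_3)$, with the choices in Lemma 3.1(c), $V$ also satisfies (10).*

*Proof.* Both (2) and (10) follow from $\rho V+W=V$. Convexity of $V$ gives

$$
\mathbb EV(x_{k+1})\le\tfrac1\beta\mathbb EV(\beta f(x_k,\omega_k))+\tfrac1{\beta'}\mathbb EV(\beta'g(\omega_k)v_k)\le\rho\,\mathbb EV(x_k)+(1-\rho)b\,\mathbb E|v_k|^2 .
$$

From $x_0=0$ we get $\mathbb EV(x_N)\le(1-\rho)b\sum_{k<N}\rho^{N-1-k}\mathbb E|v_k|^2$. Since $|m|^2\le V$, the gain is finite. Its definition, applied to $v$ truncated at time $N$, shows that

$$
R_k=\|\mathcal L\|^2I-M^TM+(1-\rho)b\,\rho^{N-1-k}I
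$$

are window weights. Their sum is at most $N(\|\mathcal L\|^2I-M^TM)+bI$, and (11) follows. ∎

These results together give the main theorem.

**Theorem 3.1 (Exact stochastic bounded real lemma).** *For system (1) and $\gamma>0$, consider the following statements.*

*(i) The system is internally stable and $\|\mathcal L\|<\gamma$.*

*(ii) Some $V\in\mathbb V$ solves (4) at a level $\gamma_1\in(0,\gamma)$.*

*(iii) There are $V\in\mathbb V$, $\beta>1$ and $N\ge1$ such that (2) holds and $G_{\beta,N}(V)<\gamma^2$.*

*Then:*

*(a) Under $(H_2)$, the three statements are equivalent.*

*(b) Under $(H_1)$, (iii) ⇒ (i) ⇔ (ii). All three are equivalent if $(H_4)$ or $(A_3)$ also holds.*

*(c) Under $(H_3)$, they are equivalent once convexity of $V$ in (ii) is replaced by lower semicontinuity, and (2) in (iii) is replaced by (10).*

*Whenever (i) ⇒ (iii) is asserted and (i) holds, one pair $(V,\beta)$, independent of $\gamma$ and $N$, satisfies the state inequality and $0\le G_{\beta,N}(V)-\|\mathcal L\|^2=O(1/N)$.*

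*Proof.* Recall that $(H_2)$ implies $(H_1)$. Lemma 2.2 gives (ii) ⇒ (i). Lemma 3.2, at any level in $(\|\mathcal L\|,\gamma)$, gives (i) ⇒ (ii). Propositions 3.1 and 3.2 give (iii) ⇒ (i) and the lower bound on $G_{\beta,N}$. If (i) holds, Lemma 3.1 supplies $(H_4)$ in the listed cases. Then (11) gives the rate, and hence (iii) for large $N$. ∎

**Remark 3.1.** The necessity part of [10, Theorem 3.1] also needs more than $(A_1)$. On $\mathbb R^2$ take $m(x)=x$, $g=e_2$, $M=0$ and, in coordinates, $r(x)=(x_1^2+x_2^2/4)^{1/2}$. Let $f(x)=r(x)e_1$ if $x_1x_2\ne0$, and $f(x)=r(x)e_2$ otherwise.

Then $(A_1)$ holds, $\|\mathcal L\|\le2$, and $\frac54|x|^2\le\bar V(x)\le\frac{10}3|x|^2$. Since $\bar V(\beta f(x))=\beta^2(\bar V(x)-|x|^2)$, assumption $(A_3)$ holds, and $(A_2')$ holds for large $\gamma$. A finite convex solution of (2) with $V(0)=0$ would be continuous and satisfy $V(f(x))+|x|^2\le V(x)$. Letting $x=(1,\varepsilon)\to e_1$ gives $V(e_1)+1\le V(e_1)$, which is impossible.

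Under $(H_2)$ there is a faster estimate. Let $\gamma_N$ be the gain on $N$ steps, that is, the least constant with $\sum_{k<N}\mathbb E|z_k|^2\le\gamma_N^2\sum_{k<N}\mathbb E|v_k|^2$ for $x_0=0$.

**Theorem 3.2.** *Assume $(H_2)$, and let $V\in\mathbb V$ and $\beta>1$ satisfy (2). Then, for every $N\ge1$,*

$$
\gamma_N\le\|\mathcal L\|\le\gamma_N+25\Big(\frac{\beta'}{N+1}\Big)^2G_\beta(V)^{1/2}.\tag{12}
$$

*Proof.* The first inequality follows by truncating $v$. For the unforced motion from $y$, let $F_l(y)=\sum_{j<l}\beta^j\mathbb E|m(x_j)|^2$. Lemma 3.1 gives $F_l(\beta y)\ge\beta^2F_l(y)$. Hence

$$
F_{l+1}(y)\le|m(y)|^2+\tfrac1\beta\mathbb EF_l(\beta f(y,\omega_0)),
$$

and $F_l\le V$ by induction.

Write $z_k(v)$ for the zero-state output. By Lemma 3.1, $|z_k(v)|$ is pathwise convex. As $\tau\to\infty$, the quotient $|z_k(\tau v)|/\tau$ increases to a sublinear function $\zeta_k(v)\ge|z_k(v)|$. By monotone convergence, the inequality defining $\gamma_N$ also holds for $\zeta_k$.

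Let $v^{[t]}$ equal $v_t$ at time $t$ and zero elsewhere. From $F_l\le V$, the definition of $G_\beta$, and monotone convergence,

$$
\sum_{j\ge1}\beta^{j-1}\mathbb E\,\zeta_{t+j}(v^{[t]})^2\le\frac{G_\beta(V)}{\beta'}\,\mathbb E|v_t|^2 .\tag{13}
$$

Put $\chi_i=\sqrt{2/(N+1)}\,\sin\frac{\pi(i+1)}{N+1}$ for $0\le i<N$, and $\chi_i=0$ otherwise. Let $c_j=\sum_i\chi_i\chi_{i+j}$. Then $c_0=1$ and $c_1=\cos\frac\pi{N+1}$. Since $2(1-c_j)=\sum_i(\chi_{i+j}-\chi_i)^2$, the triangle inequality gives

$$
0\le1-c_j\le j^2(1-c_1)\le\frac{\pi^2j^2}{2(N+1)^2}.
$$

Set $v^s_t=\chi_{t-s}v_t$. On the times $0,\dots,k$,

$$
v=\sum_s\chi_{k-s}v^s+\sum_{j=1}^k(1-c_j)v^{[k-j]} .
$$

All coefficients are nonnegative. Sublinearity and the Cauchy–Schwarz inequality give $|z_k|\le P_k+Q_k$, where

$$
P_k^2=\sum_{k-N<s\le k}\zeta_k(v^s)^2,\qquad Q_k^2=\Big(\sum_{j\ge1}\frac{(1-c_j)^2}{\beta^{j-1}}\Big)\sum_{j=1}^k\beta^{j-1}\zeta_k(v^{[k-j]})^2 .
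$$

Now $\sum_k\mathbb EP_k^2\le\gamma_N^2\sum_s\|v^s\|^2=\gamma_N^2\|v\|^2$. By (13) and $\sum_{j\ge1}j^4\beta^{1-j}\le24(\beta')^5$,

$$
\sum_k\mathbb EQ_k^2\le\frac{6\pi^4(\beta')^4}{(N+1)^4}\,G_\beta(V)\|v\|^2 .
$$

Minkowski's inequality and $\sqrt6\,\pi^2<25$ prove (12). ∎

## 4 $H_\infty$ control for convex monotone stochastic systems

Consider the plant

$$
x_{k+1}=f(x_k,u_k,\omega_k)+g(\omega_k)v_k,\qquad z_k=\begin{bmatrix}m(x_k,u_k)\\ Mv_k\end{bmatrix},\tag{14}
$$

with Borel data, $f(0,0,\cdot)=0$ and $m(0,0)=0$. We assume the following.

$(H_5)$ For some cone $K$, the maps $f(\cdot,\cdot,w)$ and $|m|^2$ are continuous and convex in $(x,u)$, and monotone in $x$. Moreover, $|m(x,u)|\ge\delta|u|$ for some $\delta>0$.

The plant is *stabilizable* if there is $c$ such that, for $v=0$ and each $x_0=x$, some adapted control achieves $\sum_k\mathbb E|z_k|^2\le c|x|^2$. A *strategy* specifies $u_k$ as a Borel function of $(\omega_t,v_t)_{t<k}$. For a function $W\ge0$ put

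$$
\Phi_r(x,u,v;W)=|m(x,u)|^2+|Mv|^2-r^2|v|^2+\mathbb EW(f(x,u,\omega_0)+g(\omega_0)v).
$$

A closed loop of (14) need not be convex, so the next result requires its own argument.

**Theorem 4.1.** *Under $(H_5)$, the following are equivalent for each $\gamma>0$.*

*(i) The plant is stabilizable, and some strategy has zero-state gain less than $\gamma$.*

*(ii) There are $\gamma_1\in(0,\gamma)$, $V\in\mathbb V$ and a Borel map $\alpha$ with $\Phi_{\gamma_1}(x,\alpha(x),v;V)\le V(x)$ for all $x,v$.*

*(iii) Some Borel feedback $u_k=\alpha(x_k)$ gives an internally stable closed loop with gain less than $\gamma$.*

*Proof.* In (ii), the choice $x=0$, $v=0$ forces $\alpha(0)=0$. Lemma 2.2 then gives (iii), and (iii) implies (i) by definition.

Assume (i). Choose $0<\gamma_0<\gamma_1<\gamma$ with $\gamma_0$ at least the gain of the strategy, and put $\theta=1-\gamma_0^2/\gamma_1^2$. For a finite set $D\ni0$ of disturbance values, define

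$$
T_{r,D}W(x)=\min_u\max_{v\in D}\Phi_r(x,u,v;W).
$$

Let $W:\mathbb R^n\to[0,\infty]$ be convex, monotone and lower semicontinuous. The maximum is then convex in $(x,u)$ and monotone in $x$. It is lower semicontinuous by Fatou's lemma, and it is at least $\delta^2|u|^2$. Hence the minimum is attained, and $T_{r,D}W$ has the same properties as $W$.

Fix $D$ and $N$, put $D'=D/(1-\theta)$, and define

$$
P_j=T_{0,\{0\}}^j0,\qquad Q_j=T_{\gamma_0,D'}^j0,\qquad Z_j=T_{\gamma_1,D}^j0 .
$$

Iterating along a stabilizing control gives $P_N(x)\le c|x|^2$.

Next run the strategy from $x_0=0$. For $k<N$, let $v_k$ be the first maximizer in $D'$ of $\Phi_{\gamma_0}(x_k,u_k,\cdot\,;Q_{N-k-1})$. Put $v_k=0$ afterwards. This disturbance is adapted and bounded, so

$$
0\le Q_N(0)\le\sum_{k<N}\mathbb E\big(|z_k|^2-\gamma_0^2|v_k|^2\big)\le0 .
$$

We claim that

$$
Z_j(\theta y+(1-\theta)y')\le\theta P_j(y)+(1-\theta)Q_j(y').\tag{15}
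$$

This holds for $j=0$. Assume it for $j$, and let $u,u'$ attain $P_{j+1}(y)$ and $Q_{j+1}(y')$. For $v\in D$ and $v'=v/(1-\theta)$,

$$
|Mv|^2-\gamma_1^2|v|^2\le(1-\theta)\big(|Mv'|^2-\gamma_0^2|v'|^2\big).
$$

Convexity of $f$ and $|m|^2$, monotonicity of $Z_j$, and the induction hypothesis now give

$$
\begin{aligned}
&\Phi_{\gamma_1}\big(\theta y+(1-\theta)y',\,\theta u+(1-\theta)u',\,v;Z_j\big)\\
&\qquad\le\theta\,\Phi_0(y,u,0;P_j)+(1-\theta)\,\Phi_{\gamma_0}(y',u',v';Q_j).
\end{aligned}
$$

This proves (15) for $j+1$. Taking $y=x/\theta$ and $y'=0$ yields $Z_N(x)\le c|x|^2/\theta$, uniformly in $D$ and $N$.

Choose increasing finite sets $D_N\ni0$ with dense union, and put $V_N=T^N_{\gamma_1,D_N}0$. Then $V_N\le T_{\gamma_1,D_N}V_N\le V_{N+1}$, so $V_N$ increases to a monotone $V\in\mathbb V$. For each $x$, the sets

$$
\{u:\Phi_{\gamma_1}(x,u,v;V_N)\le V(x)\text{ for all }v\in D_N\}
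$$

are nonempty, compact and decreasing in $N$. By monotone convergence and lower semicontinuity in $v$, a point of their intersection lies in

$$
S(x)=\{u:\Phi_{\gamma_1}(x,u,v;V)\le V(x)\text{ for all }v\}.
$$

The map $S$ has a closed graph and nonempty compact convex values. Let $\alpha(x)$ be the point of least norm in $S(x)$. The function $|\alpha|$ is lower semicontinuous, so the graph $\{(x,u):u\in S(x),\ |u|\le|\alpha(x)|\}$ of $\alpha$ is Borel. A map between Euclidean spaces with a Borel graph is Borel [20, Theorem 14.12]. This proves (ii). ∎

## 5 Examples

In all examples $M=0$ and $0<a<1$.

**Example 5.1 (an exact nonlinear gain).** Let $\omega_k=\pm1$ with equal probabilities, and consider

$$
x_{k+1}=ax_k^++\omega_kv_k,\qquad z_k=x_k^+ .
$$

This system is internally stable and satisfies $(H_2)$ with $K=\mathbb R_+$. The function $V_\gamma$ is positively homogeneous of degree two and depends only on $x^+$. By Lemmas 2.2 and 3.2, it is therefore enough to test $V=t\gamma^2(x^+)^2$ in (4). This gives the conditions $0\le t<2$ and $\gamma^2(t-\varphi(t))\ge1$, where

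$$
\varphi(t)=\sup_{r\ge0}\Big\{\frac t2\big[(a+r)^2+((a-r)^+)^2\big]-r^2\Big\}=\begin{cases}a^2t,&t\le1,\\ a^2t/(2-t),&1\le t<2.\end{cases}
$$

The best choice is $t=\max(1,2-\sqrt2\,a)$, so

$$
\|\mathcal L\|=\begin{cases}(\sqrt2-a)^{-1},&a\le1/\sqrt2,\\ (1-a^2)^{-1/2},&a\ge1/\sqrt2.\end{cases}
$$

Quadratic storage functions certify only $(1-a^2)^{-1/2}$, which is larger when $a<1/\sqrt2$. For the one-step test, (5) and the Cauchy–Schwarz inequality show that every nonnegative solution of (2) has

$$
G_\beta(V)\ge\frac12\sum_{j\ge0}\beta^{-j}\sum_{j\ge0}(\beta a^2)^j\ge\frac1{2(1-a)^2}.
$$

Thus $G_\beta(V)/\|\mathcal L\|^2\to\infty$ as $a\to1$, whereas Theorem 3.1(iii) reaches every level above $\|\mathcal L\|$.

The same loss occurs with constant $g$. The system $x_{k+1}=a\omega_kx_k+v_k$, $z_k=x_k$, satisfies $(A_1)$ and $(A_3)$. It has $\|\mathcal L\|^2=(1-a^2)^{-1}$, while $G_\beta(V)\ge(1-a)^{-2}$.

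**Example 5.2 (the forced motion matters).** On $\mathbb R^2$, take $m(x)=x$, $g=e_1$ and $f(x)=a|x|\,h(x/|x|)$, where $h$ is a smooth map of the unit circle into itself. For small $\varepsilon>0$ put

$$
x^*=\big(\sqrt{1-a^2\sin^2\varepsilon},\ -a\sin\varepsilon\big).
$$

Choose $h=e_2$ on the closed upper half circle and $h(x^*)=(\cos\varepsilon,-\sin\varepsilon)$.

Unforced solutions satisfy $|x_k|=a^k|x_0|$, so $(A_1)$ and $(A_3)$ hold. From the origin, $x_{k+1}=(v_k,a|x_k|)$, which gives $\|\mathcal L\|=(1-a^2)^{-1/2}$. However, $x^*$ is an equilibrium under the constant disturbance

$$
v^*=\sqrt{1-a^2\sin^2\varepsilon}-a\cos\varepsilon .
$$

Any finite solution of (4), convex or not, therefore requires $\gamma\ge1/v^*$. As $\varepsilon\to0$, this bound tends to $(1-a)^{-1}>\|\mathcal L\|$.

**Example 5.3 (sharpness).** Superscripts below denote coordinates.

(a) *The level must be strict.* Let $x^1_{k+1}=x^2_k+v_k$, $x^2_{k+1}=0$ and $m(x)=x^1$. Then $\|\mathcal L\|=1$. From $x_0=e_2$ we have $J(e_2,v)-\|v\|^2=1+2v_0$, which is unbounded. So no finite $V\ge0$ solves (4) at $\gamma=1$.

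(b) *No fixed window suffices.* Let $x^1_{k+1}=v_k$, $x^2_{k+1}=x^1_k$ and $m(x)=x^2$, so that $\|\mathcal L\|=1$. By (5), $V(x)\ge\beta(x^1)^2+(x^2)^2$, and (6) forces $R\ge N+1/\eta$. Hence

$$
G_{\beta,N}(V)\ge\frac{(N+\eta)(N+1/\eta)}{N^2}\ge\Big(1+\frac1N\Big)^2 .
$$

The order $1/N$ in Theorem 3.1 is therefore optimal.

(c) *The order in (12) is optimal.* For $x_{k+1}=ax_k+v_k$ and $z_k=x_k$, take $\beta=1/a$ and $V(x)=|x|^2/(1-a)$. Then $\|\mathcal L\|=\beta'=G_\beta(V)^{1/2}$. With $x_0=0$ and sums over $1\le k<N$,

$$
\sum(x_k-ax_{k-1})^2\ge(1-a)^2\sum|x_k|^2+a\sum(x_k-x_{k-1})^2\ge\Big((1-a)^2+\frac{2a}{N^2}\Big)\sum|x_k|^2 .
$$

It follows that $\liminf_NN^2(\|\mathcal L\|-\gamma_N)\ge a(\beta')^2G_\beta(V)^{1/2}$. This matches (12) up to the factor $25/a$.

(d) *Contraction does not give the order $N^{-2}$.* Use the dynamics of (b) with $m(x)=\min(|x^1|,|x^2|)$. Then $(H_3)$ holds and $\|\mathcal L\|=1$. Bound each minimum by the entry farther in time from the largest $|v_t|$, $t<N$. This gives

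$$
\sum_{k<N}|z_k|^2\le\sum_{t<N}|v_t|^2-\max_{t<N}|v_t|^2,
$$

so $\gamma_N^2\le1-1/N$.

## 6 Conclusions

The separated test of [10] is the first member of a sequence of tests. The sequence is exact for convex monotone systems, for convex systems with decay, and, in incremental form, for contracting systems. For convex monotone plants with penalized control, convex storage functions also characterize state-feedback $H_\infty$ control. State-dependent disturbance coefficients and output feedback are not covered, and we make no claim about the cost of checking (6) for large $N$.
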